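\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\va}{\mathbf a}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Hilbert's thirteenth problem for deep networks\\ with finitely smooth activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what a deep network can compute when each neuron carries a freely chosen activation function of $k$ variables. With continuous activations, a network of fixed size computes every continuous function on a cube. We show that a finite amount of smoothness, independent of the size of the network, changes the answer. For all $k<n$ and $N$, there is one nontrivial algebraic partial differential equation that is satisfied by every sufficiently smooth function of $n$ variables computed by $N$ neurons with activations of class $C^{\max(k,2)}$. For every $n\ge3$, this yields an explicit entire function of $n$ variables that is not, on any open set, a finite superposition of $C^{n-1}$ functions of $n-1$ variables. This is Kolmogorov's form of Hilbert's thirteenth problem in all dimensions, with $C^{n-1}$ in place of $C^1$. The main tool is a representer lemma: a linear superposition equation with a bounded solution also has a Lipschitz solution on a set of positive measure.
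\end{abstract}

\section{Introduction}

A deep network builds a function of many variables out of functions of few variables. When the activation functions are learned along with the weights, a network of fixed size has infinitely many degrees of freedom. Counting parameters then no longer shows that any function is out of its reach. The question of which functions remain out of reach is the superposition problem in Hilbert's list \cite{Hilbert}. We recall first its classical form and then its role in learning.

\subsection{Superpositions of functions}

Hilbert observed that some analytic functions of three variables are not superpositions of analytic functions of two variables. The reason is a count of derivatives. A function of $n$ variables has about $m^n$ derivatives of order at most $m$, while $N$ functions of $k<n$ variables have only about $Nm^k$. For large $m$, the derivatives of a superposition therefore satisfy an algebraic relation. Ostrowski used this principle to give an explicit example \cite{Ostrowski}.

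For continuous functions the situation is the opposite. Following work by himself and Arnold \cite{Arnold}, Kolmogorov proved that every continuous function on $[0,1]^n$ can be written as
\begin{equation}\label{eq:KA}
f(x)=\sum_{q=0}^{2n}\Phi_q\Big(\sum_{p=1}^n\phi_{q,p}(x_p)\Big)
\end{equation}
with continuous univariate functions \cite{Kolmogorov}.

The case of finite smoothness lies between these two. Vitushkin showed that some $C^s$ functions of $n$ variables are not superpositions of $C^r$ functions of $k$ variables when $r\ge1$ and $n/s>k/r$ \cite{Vit54}. This comparison of sizes gives no information on analytic targets, which form a much smaller class than the activations. Kolmogorov conjectured that analytic counterexamples exist nonetheless, already for $C^1$ building blocks; see \cite{VH,Vit04}. Vitushkin and Henkin proved this for \emph{linear} superpositions $\sum_i a_i(x)\psi_i(\pi_i(x))$ in the plane, in which $a_i$ and $\pi_i$ are prescribed and only the outer functions $\psi_i$ are free \cite{Vit64,VH}.

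\subsection{Deep networks with trainable activations}

Unser \cite{Unser} formulated the training of a network as an optimization over its weights and over all of its activations, with a penalty on their second-order total variation. His representer theorem states that, when an optimum exists, it is attained by linear splines, with a bound on the number of knots that grows with the number of data. He also considered penalties of higher order and called for an extension to multivariate activations. Such activations occur in deep kernel networks \cite{Bohn} and in the shallow architectures of \cite{PU}. Kolmogorov--Arnold networks \cite{Liu} likewise rely on trainable splines.

In these variational models, the penalty controls a fixed, finite number of derivatives of each activation. A representer theorem describes the fit to finitely many samples. It does not say whether the architecture can represent the function that produced the samples. One might hope, in view of \eqref{eq:KA}, that some finite architecture can always do so when this function is very regular. We show that this hope fails for activations of any arity, as soon as their smoothness is at least their arity and at least two.

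\subsection{Road map}

Hilbert's count requires a number of derivatives that grows with $N$, and the activations do not have that many. Our plan is to differentiate once at a time and to recover the lost derivative after each step. This is possible because the differentiated relation is \emph{linear} in the new, rough quantities. Lemma~\ref{lem:rep} replaces them by Lipschitz functions that satisfy the same relation. The replacements need not be the derivatives of anything, so that Hilbert's count no longer applies. We eliminate the neurons one by one instead, from the last to the first.

Section~\ref{sec:main} contains this argument and Section~\ref{sec:disc} its consequences. The appendices contain the proof of the lemma.

\section{From deep networks to differential equations}\label{sec:main}

\subsection{Choice of the class of networks}

Throughout the paper, $1\le k<n$ and
\[
r=\max(k,2).
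\]

\begin{definition}\label{def:net}
A \emph{$k$-variate network with $N$ neurons} on an open set $U\subset\R^n$ is a sequence of functions
\[
z_i(x)=\sigma_i\big(q_i(x)\big),\qquad
q_i(x)=W_i\big(x,z_1(x),\dots,z_{i-1}(x)\big)+b_i\in\R^k,\qquad i=1,\dots,N.
\]
Here $W_i$ is a real matrix, $b_i\in\R^k$, and the activation $\sigma_i$ is a real function on an open set that contains $q_i(U)$. The network \emph{computes} $f=z_N$. It is \emph{of class $C^r$} if all the $\sigma_i$ are.
\end{definition}

No restriction is placed on the depth or on the connections, and all weights and activations may depend on $f$. Every finite superposition of functions of at most $k$ variables is such a network. For $k=1$, the definition includes the layered networks of \cite{Unser} and Kolmogorov--Arnold networks.

\subsection{Supporting regularity result}

\begin{lemma}[Representer lemma for linear superpositions]\label{lem:rep}
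Let $\pi_i:U\to\R^{k_i}$, $i=1,\dots,N$, be $C^r$ submersions with $0\le k_i\le k$. Then $U$ contains an open ball $U_0$ with the following property. Let $\va_i:U_0\to\R^{m_i}$ and $b:U_0\to\R$ be Lipschitz, and let $E\subset U_0$ have positive measure. Suppose that
\begin{equation}\label{eq:lin}
\sum_{i=1}^N\va_i(x)\cdot\psi_i\big(\pi_i(x)\big)=b(x)
\end{equation}
holds almost everywhere on $E$ for some bounded measurable $\psi_i:\R^{k_i}\to\R^{m_i}$. Then there are Lipschitz functions $\psi_i$ for which \eqref{eq:lin} holds on a subset of $E$ of positive measure.
\end{lemma}

The proof is given in Appendix~\ref{app:C}. The ball $U_0$ depends only on the maps $\pi_i$, so that the lemma can be applied repeatedly.

Like a representer theorem, the lemma provides one good solution and makes no claim about the others. For example, $\psi_1(x_1,x_2)+\psi_2(x_2,x_3)=0$ is solved by $\psi_1=-\psi_2=c(x_2)$ for an arbitrary function $c$. Such shared variables are the main difficulty when $k\ge2$.

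\subsection{Elimination theorem for deep networks}

We write $Jf=(\partial^\alpha f)_\alpha$ for the family of derivatives of $f$, and $Y=(Y_\alpha)_\alpha$ for the corresponding indeterminates.

\begin{theorem}[Differential equation of a deep network]\label{thm:main}
For all $1\le k<n$ and $N\ge1$, there are an integer $m$ and a nonzero polynomial $P_N\in\Z[Y_\alpha:|\alpha|<m]$, which depend only on $(n,k,N)$, with the following property. If $f\in C^m(U)$ is computed by a $k$-variate network of class $C^r$ with $N$ neurons, then
\[
P_N\big(Jf(x)\big)=0\qquad\text{for all }x\in U.
\]
\end{theorem}

\begin{proof}
We construct a finite list of nonzero integer polynomials, depending only on $(n,k,N)$, such that every ball in $U$ contains a point $x$ for which one of them vanishes at $Jf(x)$. By continuity, their product is a suitable $P_N$. All the polynomials below are drawn from finite lists that depend only on $(n,k,N)$, because each step involves finitely many choices. We take $m$ larger than the order of every derivative that occurs in these lists.

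\emph{(i) Features.}
Inside the given ball, choose a smaller one on which every $q_i$ has constant rank $k_i\le k$. By the rank theorem, after a further reduction, $q_i$ is a $C^r$ function of $k_i$ of its own components, and these form a submersion $\pi_i$.

A \emph{feature of level $i\ge1$} is a function $h\circ\pi_i$ with $h:\R^{k_i}\to\R$ Lipschitz. A feature of level $0$ is a constant. Since $r\ge2$, the functions $z_i$ and $(\partial_l\sigma_i)(q_i)$ are features of level $i$ if the ball is small enough. We call the $(\partial_l\sigma_i)(q_i)$ and the entries of the $W_i$ \emph{basic} features. By the chain rule,
\begin{equation}\label{eq:tri}
\text{each entry of $d\pi_j$ is an integer polynomial in basic features of level $<j$.}
\end{equation}
From now on, we work in the ball $U_0$ of Lemma~\ref{lem:rep}. We prove the following statement for $j=N,N-1,\dots,-1$.

\begin{itemize}
\item[$(S_j)$] There are a vector $u(x)$ of features of level $\le j$, a polynomial $P\in\Z[Y,u]$ from a finite list, and a set $E$ of positive measure such that, for all $x\in E$, the polynomial $P(\cdot,u(x))$ is nonzero and vanishes at $Jf(x)$.
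\end{itemize}

Statement $(S_N)$ holds with $u=z_N$ and $P=Y_0-u$. In $(S_{-1})$ the vector $u$ is empty, so that this statement is our goal. We assume $(S_j)$ with $j\ge0$ and derive $(S_{j-1})$. To shrink $E$ will always mean to pass to a subset of positive measure.

\emph{(ii) A nondegenerate relation.}
For $x\in E$, consider those iterated partial derivatives of $P(\cdot,u(x))$ that are nonzero polynomials and vanish at $Jf(x)$. Choose one that is obtained by the largest number of differentiations. It is not constant, and none of its nonzero first partial derivatives vanishes at $Jf(x)$.

Shrink $E$ so that neither this choice nor the set of monomials in $Y$ with a nonzero coefficient depends on $x$. Delete the other monomials and call the result $Q_0\in\Z[Y,u]$. Let $\mu$ be the largest $|\alpha|$ such that $Y_\alpha$ occurs in $Q_0$. The symbol
\[
\Sigma(\zeta)=\sum_{|\alpha|=\mu}\frac{\partial Q_0}{\partial Y_\alpha}(Y,u)\,\zeta^\alpha
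\]
is then a nonzero polynomial in $\zeta$ when $(Y,u)=(Jf(x),u(x))$ and $x\in E$.

\emph{(iii) Differentiation along the fibers of $\pi_j$.}
Write $u=(u',u'')$, where $u''$ consists of the $s$ entries of level $j$. If $j\ge1$, append to $u'$ all the basic features of level $<j$. Since $k_j<n$, Cramer's rule gives a vector field $X$ with $d\pi_jX=0$ whose components are zero or signed minors of $d\pi_j$. After shrinking $E$, we can choose it so that $X\ne0$ on $E$. By \eqref{eq:tri}, its components are integer polynomials in $u'$. If $j=0$, take $X=e_1$. In both cases, the derivative of $u''$ along $X$ is zero.

We construct $Q_1,\dots,Q_s$ recursively. Suppose that $Q_l(Jf,u',u'')=0$ on $E$. A Lipschitz function that vanishes on $E$ has zero gradient almost everywhere on $E$. Write the entries of $u'$ of positive level as $u'_p=h_p\circ\pi_{i(p)}$. Almost everywhere on $E$, we obtain
\begin{equation}\label{eq:diff}
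\sum_{\alpha,a}\frac{\partial Q_l}{\partial Y_\alpha}\,X_a\,\partial^{\alpha+e_a}f
+\sum_p\frac{\partial Q_l}{\partial u'_p}\,\big(d\pi_{i(p)}X\big)\cdot(\nabla h_p)\big(\pi_{i(p)}\big)=0 .
\end{equation}
This is an equation of the form \eqref{eq:lin}, with Lipschitz coefficients, for the bounded functions $\nabla h_p$. By Lemma~\ref{lem:rep}, after shrinking $E$, it remains true when these functions are replaced by suitable Lipschitz ones. The replacements define features of level $<j$, which we append to $u'$. By \eqref{eq:tri}, the new identity reads $Q_{l+1}(Jf,u',u'')=0$ for an integer polynomial $Q_{l+1}$. The vector $u''$ has not changed.

By induction, $Q_l$ involves only the $Y_\alpha$ with $|\alpha|\le\mu+l$, and
\begin{equation}\label{eq:symbol}
\sum_{|\alpha|=\mu+l}\frac{\partial Q_l}{\partial Y_\alpha}\,\zeta^\alpha=\Sigma(\zeta)\,(X\cdot\zeta)^l .
\end{equation}

\emph{(iv) Elimination of level $j$.}
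Let $Y$ range over the space $\R^M$ of jets of order $\mu+s$, and put
\[
Z=\big\{(Y,u'):\ X\ne0,\ \text{and for some }u''\in\R^s,\ \ Q_0=\dots=Q_s=0\ \text{ and }\ \Sigma\ne0\big\}.
\]
Then $(Jf(x),u'(x))\in Z$ for $x\in E$. By \eqref{eq:symbol}, the $Y$-gradients of $Q_0,\dots,Q_s$ are linearly independent wherever $X\ne0$ and $\Sigma\ne0$. For fixed $u'$, the admissible pairs $(Y,u'')$ therefore form a manifold of dimension $M+s-(s+1)=M-1$. Hence every section $\{Y:(Y,u')\in Z\}$ has empty interior.

By the Tarski--Seidenberg theorem \cite{BCR}, membership in $Z$ is determined by the signs of finitely many polynomials $R\in\Z[Y,u']$. At each $(Y,u')\in Z$, one of them vanishes while $R(\cdot,u')$ is not the zero polynomial. Otherwise all the signs would be locally constant in $Y$, and the section would have an interior point. Shrinking $E$ so that the same $R$ serves for all $x\in E$, we obtain $(S_{j-1})$.
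\end{proof}

\section{Interpretation and discussion}\label{sec:disc}

\subsection{Link with Hilbert's thirteenth problem}

Assign distinct primes $p_\alpha$ to the multi-indices $\alpha$, and define the entire function
\begin{equation}\label{eq:fstar}
f_*(x)=\sum_\alpha e^{-\sqrt{p_\alpha}}\;\frac{x^\alpha}{\alpha!},\qquad x\in\R^n .
\end{equation}

\begin{corollary}\label{cor:hilbert}
Let $k<n$.
\begin{enumerate}
\item No $k$-variate network of class $C^r$ computes $f_*$ on a nonempty open set. In particular, for $n\ge3$, $f_*$ is nowhere a finite superposition of $C^{n-1}$ functions of $n-1$ variables.
\item The same holds for all real entire functions outside a meager set, for the topology of locally uniform convergence on $\mathbb C^n$.
\item For every $N$, some polynomial with integer coefficients is not computed on any nonempty open set by such a network with $N$ neurons.
\end{enumerate}
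\end{corollary}

\begin{proof}
Suppose that an entire function $f$ is computed on an open set with $N$ neurons. The analytic function $P_N(Jf)$ then vanishes identically, so that $P_N(Jf(0))=0$.

The square roots of distinct primes are linearly independent over $\mathbb Q$. By the Lindemann--Weierstrass theorem, the numbers $\partial^\alpha f_*(0)=e^{-\sqrt{p_\alpha}}$ are algebraically independent, which proves the first claim. Each set $\{f:P_N(Jf(0))=0\}$ is closed and nowhere dense, which proves the second. For the third, $P_N$ cannot vanish on the whole lattice of jets at $0$ of integer polynomials.
\end{proof}

The third statement should be compared with \eqref{eq:KA}. Every polynomial is computed by some network with smooth activations, but no network size suffices for all polynomials.

\subsection{Consequence for regularized training}

Let $\mathcal X$ be a normed space of $C^r$ functions on $\R^k$ whose bounded sets are relatively compact in $C^r_{\rm loc}(\R^k)$. Examples are the Sobolev spaces $H^s(\R^k)$ with $s>r+k/2$, which are the native spaces of Mat\'ern kernels. For $k=1$, one may also take the native spaces of the penalties $\|\mathrm D^s\sigma\|_{\mathcal M}$, $s\ge4$, considered in \cite{Unser}, with a norm that includes the null-space component.

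\begin{corollary}
Let $x_1,x_2,\dots$ be dense in a nonempty open set $U\subset\R^n$, and fix $N$. Let $c_M$ be the infimum of $\sum_i(\|W_i\|+\|b_i\|+\|\sigma_i\|_{\mathcal X})$ over the $k$-variate networks with $N$ neurons that interpolate $f_*$ at $x_1,\dots,x_M$. Then $c_M\to\infty$.
\end{corollary}

\begin{proof}
The sequence $c_M$ is nondecreasing. If it were bounded, a sequence of interpolating networks would converge to a network of class $C^r$. The limit would agree with $f_*$ at every $x_M$, hence on $U$. This contradicts Corollary~\ref{cor:hilbert}.
\end{proof}

\subsection{Comparison with earlier results}

Differential equations for the output of a network go back to Hilbert and Ostrowski, and were developed for neural networks by Filom, Kording and Farhoodi \cite{FKF}; see also \cite{Samadi}. These derivations differentiate the activations a number of times that grows with the network. In Theorem~\ref{thm:main}, only the output is differentiated many times.

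The closest results for a fixed finite smoothness are those of Vitushkin and Henkin \cite{Vit64,VH} and of Fridman \cite{Fridman} on linear superpositions. There, the inner functions are chosen before the target. Here, every layer may adapt to the target. We are not aware of a published analytic counterexample for arbitrary superpositions of a fixed finite smoothness.

Several ingredients of the appendices are borrowed. Averaging a functional equation to gain regularity is the method of J\'arai \cite{Jarai}; Pirio \cite{Pirio} proves the regularity of measurable solutions for analytic planar webs. The construction of common variables follows Sussmann \cite{Sussmann} and Krener \cite{Krener}. Iterated averages are known to be smoothing under a bracket condition in the $C^\infty$ setting \cite{CNSW}. The induction over subsystems is modeled on the spectral theory of the quantum $N$-body problem \cite{BG}. The two-norm inequalities of Appendix~\ref{app:C} are of Doeblin--Fortet type \cite{DF}.

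\subsection{Towards $C^1$ activations}

Theorem~\ref{thm:main} does not prove Kolmogorov's conjecture in its original $C^1$ form. Nor does it cover the space $\mathrm{BV}^{(2)}(\R)$ of \cite{Unser}. We use two derivatives to make the basic features Lipschitz and to change variables. We use $k$ derivatives only in Proposition~\ref{prop:meet}, to decide through Lie brackets which variables a group of neurons has in common.

The theorem concerns exact representation and gives no rate of approximation. It also has no bearing on the algebraic form of Hilbert's problem, since algebraic functions do satisfy algebraic differential equations.

\section{Conclusion}

Trainable activations give a finite network infinitely many parameters. If they have $k$ arguments and $\max(k,2)$ continuous derivatives, the smooth outputs of the network still obey a differential equation that depends only on its size. Hilbert's obstruction therefore persists at a fixed finite smoothness, in every dimension. The main remaining question is whether the smoothness can be made independent of $k$.

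\appendix
\section*{Appendices}

Appendix~\ref{app:A} describes the fibers of the maps $\pi_i$ and the averages along them. Appendix~\ref{app:B} finds a set on which \eqref{eq:lin} and all of its subsystems are stably solvable in $L^2$. Appendix~\ref{app:C} transfers this stability to Lipschitz functions.

The letters $I,J$ denote nonempty subsets of $\{1,\dots,N\}$, and $|\cdot|$ denotes Lebesgue measure. Sets and functions are taken to be Borel. The value of a constant $C$ may change from line to line.

\section{Geometry of the fibers}\label{app:A}

We first identify the variables that are common to the maps $\pi_i$, $i\in I$.

\begin{proposition}[Common variables]\label{prop:meet}
After $U$ is replaced by a smaller ball, there are $C^2$ submersions $\pi_I:U\to\R^{k_I}$, with $\pi_{\{i\}}=\pi_i$, that have the following properties, where $D_I=\ker d\pi_I$.
\begin{enumerate}
\item If $J\subset I$, then $\pi_I=\varphi\circ\pi_J$ for a $C^2$ submersion $\varphi$.
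\item Let $g$ be a $C^2$ map from an open subset of a Euclidean space to $U$. Suppose that, at every point of a measurable set $Z$, the range of $dg$ contains $D_i$ for all $i\in I$. Then it contains $D_I$ at almost every point of $Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Complete each $\pi_i$ to a $C^r$ chart. Its coordinate fields tangent to the fibers span $D_i$. They are of class $C^{r-1}$ and have $C^r$ flows. We call them, for $i\in I$, the generators.

For $j\le k$, let $D^j$ be the span of the brackets $[X_1,[X_2,\dots]]$ of at most $j$ generators. These brackets are of class $C^{r-j}$. Shrink $U$ so that every $D^j$ has constant dimension, and put $D_I=D^k$. This agrees with $D_i$ when $I=\{i\}$, and $D_J\subset D_I$ when $J\subset I$.

We first prove the second property. Let two $C^1$ fields $X,X'$ be tangent to a $C^2$ submanifold at the points of a subset $Z$ of it, and let $h$ be a $C^2$ function that vanishes on the submanifold. The $C^1$ functions $Xh$ and $X'h$ vanish on $Z$. Their tangential derivatives therefore vanish at the density points of $Z$, and $[X,X']h=0$ there. By induction on the length of the brackets, the property holds when $g$ is an embedding.

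For a general $g$, split $Z$ according to the rank $d$ of $dg$ and to a choice of $d$ coordinates with independent partial derivatives. On the corresponding $d$-dimensional coordinate slices, $g$ is locally an embedding whose tangent space, at the points of $Z$, is the range of $dg$. Fubini's theorem completes the argument.

We now construct $\pi_I$ when $I$ is not a singleton. If $\dim D^1=n-k$, then all the $D_i$, $i\in I$, coincide with $D_I$, and we take $\pi_I=\pi_i$. If $D_I=\R^n$, we take $k_I=0$. In the remaining case, $n-k+1\le\dim D^1\le\dots\le\dim D^k\le n-1$, so that $D^j=D^{j+1}$ for some $j<k$. Then $D^j$ has a $C^1$ frame and is stable under brackets with the generators. It therefore equals $D_I$ and is invariant under their flows.

Fix $x_0\in U$. Among all compositions of flows of generators, $\Phi(x_0,s)=e^{s_lX_l}\cdots e^{s_1X_1}x_0$, and all parameters, choose those for which $\partial_s\Phi$ has the largest rank $d$. Near this parameter, the image is a $C^2$ submanifold. Every generator is tangent to it, since otherwise one more flow would increase the rank. The second property gives $d\ge\dim D_I$. By invariance, the range of $\partial_s\Phi$ always lies in $D_I$, so that $d=\dim D_I$.

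Keep $d$ of the parameters, with independent partial derivatives, and freeze the others. Let $y$ range over an affine subspace through $x_0$ that is complementary to $D_I(x_0)$. By invariance, $(y,s)\mapsto\Phi(y,s)$ is a local $C^2$ diffeomorphism that maps the $s$-directions onto $D_I$. We shrink $U$ to a ball in its image and put $\pi_I=y$.

We do this for each $I$ in turn. Finally, $D_J\subset D_I$ implies that $\pi_I$ is a function of $\pi_J$ on a coordinate box of $\pi_J$. A last reduction of $U$ gives the first property.
\end{proof}

After shrinking $U$ again, we complete each $\pi_I$ by a linear map $\tau_I$ to a chart $\chi_I=(\pi_I,\tau_I)$ of $U$. We also complete each map $\varphi$ above to a chart of $\pi_J(U)$. We may assume that these charts and their inverses have bounded derivatives up to order two. We fix a closed ball $B\subset U$. Its interior is the ball $U_0$ of Lemma~\ref{lem:rep}.

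The fiber of $\pi_I$ through $x$ is parametrized by $\gamma_I(x,s)=\chi_I^{-1}(\pi_I(x),s)$. We set
\[
M_If(x)=\int(\one_Bf)\big(\gamma_I(x,s)\big)\,ds,\qquad x\in B .
\]
Here and below, integrals extend over the parameters for which the integrand is defined. By Fubini's theorem in the above charts, $M_I$ is bounded on $L^1(B)$ and on bounded functions, and
\begin{equation}\label{eq:MM}
M_IM_Jf\le C\,M_If\qquad\text{for }f\ge0,\ J\subset I .
\end{equation}

A word $(I_1,\dots,I_l)$ of subsets of $I$ is \emph{full} for $I$ if it can be cut into $n$ consecutive blocks, each of which has union $I$. The \emph{chain} of the word is given by $x_0=x$ and $x_j=\gamma_{I_j}(x_{j-1},s_j)$. We denote its endpoint by $\Gamma(x,s)=x_l$.

\begin{proposition}[Full words have densities]\label{prop:full}
Fix a full word for $I$ and $\varepsilon>0$. There is a smooth function $\zeta(x,s)\in[0,1]$ with the following property. Let $\kappa(x,s)$, $x\in B$, be bounded and vanish unless the chain lies in $B$. Then $\int|\kappa|(1-\zeta)\,ds\le\varepsilon\sup|\kappa|$ for all $x\in B$, and
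\[
\int(\zeta\kappa)(x,s)\,f\big(\Gamma(x,s)\big)\,ds=\int\kappa^\sharp(x,t)\,f\big(\gamma_I(x,t)\big)\,dt
\]
for all bounded $f$. The kernel $\kappa^\sharp$ is bounded, depends linearly on $\kappa$, and satisfies $\|\kappa^\sharp(x,\cdot)\|_1\le\|\kappa(x,\cdot)\|_1$. It is Lipschitz if $\kappa$ is.
\end{proposition}

\begin{proof}
Fix $x$. We show that $\partial_s\Gamma$ has range $D_I$ for almost every $s$. Let $V_j\subset D_I(x_j)$ be the range of $\partial_sx_j$. Then
\begin{equation}\label{eq:V}
V_j=d\pi_{I_j}(x_j)^{-1}\big(d\pi_{I_j}(x_{j-1})V_{j-1}\big).
\end{equation}
Hence $\dim V_j\ge\dim V_{j-1}$, with equality exactly when $D_{I_j}\subset V_{j-1}$.

Consider a block $a<j\le a'$, and let $Z$ be the set of parameters with $\dim V_{a'}=\dim V_a$. Put $J_j=I_{a+1}\cup\dots\cup I_j$. We claim that $D_{J_j}\subset V_j$ almost everywhere on $Z$. By induction on $j$ and the case of equality above, $V_{j-1}$ contains $D_i$ for all $i\in J_j$. By Proposition~\ref{prop:meet}, it contains $D_{J_j}$ almost everywhere on $Z$. Since $\pi_{J_j}$ is a function of $\pi_{I_j}$, formula \eqref{eq:V} carries this inclusion to $V_j$, which proves the claim.

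Thus, for almost every $s$, each block either increases the dimension or ends with $V_{a'}=D_I$. After $n$ blocks, the range is $D_I$.

Let $\mathcal O$ be the open set of pairs $(x,s)$ at which the range is $D_I$, and let $\mathcal K$ be the compact set of pairs whose chain lies in $B$. Take smooth functions $\zeta_p$ with compact support in $\mathcal O$ that increase to $\one_{\mathcal O}$. The functions $x\mapsto\int\one_{\mathcal K}(1-\zeta_p)\,ds$ are upper semicontinuous and decrease to zero. By Dini's theorem they converge uniformly on $B$, and we take $\zeta=\zeta_p$ with $p$ large.

On $\mathcal O$, the $C^2$ map $t=\tau_I(\Gamma(x,s))$ is a submersion in $s$, and $\Gamma(x,s)=\gamma_I(x,t)$. We use a finite smooth partition of unity on the support of $\zeta$, take $t$ as part of the coordinates, and integrate over the remaining ones. This gives $\kappa^\sharp$. The Jacobians are of class $C^1$, so that the stated properties follow.
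\end{proof}

We shall often discard a small set. We must then also discard the fibers that have lost too much, which in turn affects other fibers. The next result shows that the total loss remains small.

For $\theta>0$ and $S\subset B$, let $\cl_\theta S$ be the smallest set $S'\supset S$ such that $M_J\one_{S'}\le\theta$ on $B\setminus S'$ for all $J$.

\begin{proposition}\label{prop:cascade}
There is a constant $C_\theta$ such that $|\cl_\theta S|\le C_\theta|S|$ for all $S\subset B$.
\end{proposition}

\begin{proof}
For a family $\mathcal F$ of index sets, let $\cl_{\mathcal F}S$ be the union of the sets
\[
S_0=S,\qquad S_{l+1}=S_l\cup\bigcup_{J\in\mathcal F}\{M_J\one_{S_l}>\theta\}.
\]
When $\mathcal F$ contains all index sets, this is $\cl_\theta S$. Put $I=\bigcup\mathcal F$. We prove by induction on the size of $\mathcal F$ that
\[
\one_{\cl_{\mathcal F}S}\le T_{\mathcal F}\one_S,
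\]
where $T_{\mathcal F}$ is a finite positive combination of products of operators $M_J$, $J\subset I$, that does not depend on $S$. The empty product is allowed, and $T_\emptyset=\Id$. The proposition then follows by integration.

Let $u_l=\one_{S_l}$. For $J\in\mathcal F$, we have $S_l\subset\cl_{\mathcal F\setminus\{J\}}(S\cup\{M_Ju_l>\theta\})$. Therefore
\[
u_l\le T_{\mathcal F\setminus\{J\}}\one_S+\theta^{-1}T_{\mathcal F\setminus\{J\}}M_Ju_l .
\]
We substitute these inequalities into one another, with $J$ running $n$ times through $\mathcal F$. The result is $u_l\le T'\one_S+T''u_l$, where $T'$ and $T''$ are combinations of the above kind and every word in $T''$ is full for $I$. By Proposition~\ref{prop:full}, $T''u_l\le\frac14+C_1M_Iu_l$.

Consider a fiber of $\pi_I$ on which $M_Iu_l\le1/(4C_1)$. There $u_l\le T'\one_S+\frac12$, and hence $u_l\le2T'\one_S$, because $u_l$ is an indicator. Since $u_{l+1}\le u_l+\theta^{-1}\sum_{J\in\mathcal F}M_Ju_l$, inequality \eqref{eq:MM} gives $M_Iu_{l+1}\le C_2M_I\one_S$ on this fiber, with $C_2\ge1$ independent of $l$.

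By induction on $l$, the bound $u_l\le2T'\one_S$ holds for all $l$ on every fiber where $M_I\one_S\le1/(4C_1C_2)$. We can therefore take $T_{\mathcal F}=2T'+4C_1C_2M_I$.
\end{proof}

We call $E'\subset E$ a \emph{$\theta$-subset} of $E$ if $M_J\one_{E\setminus E'}\le\theta$ on $E'$ for all $J$. For example, $E\setminus\cl_\theta S$ is a $\theta$-subset. A $\theta'$-subset of a $\theta$-subset is a $(\theta+\theta')$-subset.

We call a compact set $E$ \emph{regular} if it is the support of $\one_E\,dx$ and if, for every $J$, the map $x\mapsto\one_E(\gamma_J(x,\cdot))$ is continuous from $E$ to $L^1$.

\begin{proposition}[Regular subsets]\label{prop:reg}
For all $\theta,\varepsilon>0$, there is $\delta>0$ with the following property. If $E,S\subset B$ and $|S|<\delta$, then $E$ has a regular $\theta$-subset $E'$ that avoids $S$ and satisfies $|E\setminus E'|<\varepsilon$.
\end{proposition}

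\begin{proof}
Let $E_0=E$ and $\theta_j=2^{-j-1}\theta$. Given $E_j$, Lusin's theorem provides a compact set $K_j\subset E_j\setminus S$ on which all the maps $x\mapsto\one_{E_j}(\gamma_J(x,\cdot))$ are continuous. Put $E_{j+1}=E_j\setminus\cl_{\theta_j}(E_j\setminus K_j)$. By Proposition~\ref{prop:cascade}, we can arrange that $|E_j\setminus E_{j+1}|<2^{-j-1}\varepsilon$. This requires $\delta$ to be small only for $j=0$.

The set $K=\bigcap E_j=\bigcap K_j$ is compact, and $M_J\one_{E_j\setminus K}\le2^{-j}\theta$ on $K$. It is therefore a $\theta$-subset, and its fiber maps are continuous, as uniform limits of continuous maps.

Let $E'$ be the support of $\one_K\,dx$. The function $M_J\one_{K\setminus E'}$ vanishes almost everywhere. It is lower semicontinuous on $K$, by the continuity just obtained and Fatou's lemma, because $E'$ is closed. It therefore vanishes on $E'$. So $E'$ has the same fibers as $K$ through its points, up to null sets, and has the required properties.
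\end{proof}

\section{Closed range on a set of positive measure}\label{app:B}

For $E\subset U_0$, define the bounded operators
\[
A_I:\bigoplus_{i\in I}L^2\big(\pi_i(U);\R^{m_i}\big)\to L^2(E),\qquad
A_Iv=\sum_{i\in I}\va_i\cdot(v_i\circ\pi_i),
\]
and put $H_I=A_IA_I^*=\sum_{i\in I}H_i$. The range of $A_I$ is closed if and only if the spectrum of $H_I$, or equivalently that of $A_I^*A_I$, misses some interval $(0,t)$.

\begin{proposition}\label{prop:closed}
Every subset of $U_0$ of positive measure contains a regular set of positive measure on which all the operators $A_I$ have closed range.
\end{proposition}

\begin{proof}
\emph{(i) Stability.}
Let $E'$ be a $\theta$-subset of $E$, and let $v\perp\ker(\one_{E'}A_I)$. Then $v\perp\ker A_I$. The fibers of $\pi_i$ on which $M_i\one_{E\setminus E'}>\theta$ miss $E'$, so that $v_i$ vanishes on almost all of them. Consequently,
\begin{equation}\label{eq:stab}
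\|A_Iv\|^2\le\|\one_{E'}A_Iv\|^2+C\theta\|v\|^2 .
\end{equation}
If $A_I$ has closed range on $E$, it therefore has closed range on every $\theta$-subset with $\theta$ small enough.

We treat the sets $I$ in order of increasing size. By stability, it suffices to prove the following claim. \emph{If $A_J$ has closed range on $E$ for all proper subsets $J$ of $I$, then, for all small $\theta$, the operator $A=A_I$ has closed range on some regular $2\theta$-subset of $E$ of positive measure.}

We use the charts of Appendix~\ref{app:A}, and multiplication by the square roots of their Jacobians, to view all functions as Hilbert-space-valued functions of $y=\pi_I(x)$. Every operator below commutes with multiplication by bounded functions of $y$. Such an operator is given by a measurable family of operators indexed by $y$. Kernels, adjoints and operator inequalities can be read off from this family, for almost every $y$ \cite[Ch.~IV]{Takesaki}. We write $A^y$ for the family of $A$, and $E^y=\{s:\chi_I^{-1}(y,s)\in E\}$.

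\emph{(ii) A compactness estimate.}
We show that there is an operator $T$, with Hilbert--Schmidt bounds $\|T^y\|_{\rm HS}^2\le d<\infty$, such that
\begin{equation}\label{eq:comp}
\|v\|^2\le C\|\one_{E'}Av\|^2+\|Tv\|^2\qquad\text{for }v\perp\ker(\one_{E'}A),
\end{equation}
whenever $E'$ is a $2\theta$-subset of $E$ and $\theta$ is small. If $I=\{i\}$, then $A^y$ acts on $\R^{m_i}$ and we take $T=\Id$.

Otherwise, for $c\in I$, let $h_c$ be the pseudo-inverse of $H_{I\setminus c}$. By the hypothesis, it is a norm limit of polynomials in $H_{I\setminus c}$. Put $R_c=A_{I\setminus c}^*h_c$, with zero in the component $c$. Then $AR_c$ is the orthogonal projection onto the range of $A_{I\setminus c}$. Let $p_c$ be the projection onto the component $c$, and put $N_c=(\Id-R_cA)p_c$. We have
\[
AN_c=(\Id-AR_c)A,\qquad p_{c'}N_c=-A_{c'}^*h_cA_cp_c\quad(c'\ne c).
\]
Let $\mathcal N$ be the product of the $N_c$, with $c$ running cyclically $n+2$ times through $I$.

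The first identity shows that $A\mathcal N=A-ARA$ for a bounded operator $R$. Thus $v-RAv-\mathcal Nv\in\ker A$, and
\[
\|v\|\le C\|Av\|+\|\mathcal Nv\|\qquad\text{for }v\perp\ker A .
\]
The second identity shows that $\mathcal N$ contains the factor $h_{c_2}H_{c_2}h_{c_3}H_{c_3}\cdots$, where $c_1,c_2,\dots$ is the cyclic sequence. This factor is a norm limit of linear combinations of products $H_{i_1}\cdots H_{i_l}$ whose words are full for $I$.

Each such product has the form $f\mapsto\int\kappa\,f(\Gamma)\,ds$ with $\kappa$ bounded; see \eqref{eq:L} below. We split it by Proposition~\ref{prop:full}. The part with $\zeta$ has a bounded kernel on the fibers of $\pi_I$, so that its Hilbert--Schmidt norms are bounded uniformly in $y$. The part with $1-\zeta$ has norm $O(\varepsilon)$ on $L^\infty$. It has norm $O(1)$ on $L^1$, being dominated by a multiple of $M_{i_1}\cdots M_{i_l}$. Its norm on $L^2$ is thus $O(\sqrt\varepsilon)$.

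It follows that $\|\mathcal N-T_0\|\le\frac12$ for some $T_0$ with uniformly bounded $\|T_0^y\|_{\rm HS}$. Together with \eqref{eq:stab}, this gives \eqref{eq:comp} with $T$ a multiple of $T_0$. We now fix $\theta$.

\emph{(iii) Stabilization of the kernels.}
For a set $G\subset\tau_I(B)$ and $t>0$, put
\[
\Phi_t(y,G)=\operatorname{tr}\Big[T^y\big(\Id+t^{-1}A^{y*}\one_GA^y\big)^{-1}T^{y*}\Big].
\]
This function is Borel in $y$ and continuous in $\one_G\in L^1$. As $t\downarrow0$, it decreases to
\[
\Phi(y,G)=\|T^y\,\Pi(y,G)\|_{\rm HS}^2\in[0,d],
\]
where $\Pi(y,G)$ is the orthogonal projection onto $\ker(\one_GA^y)$. The value of $\Phi(y,G)$ can only increase when $G$ shrinks.

Fix $\eta>0$ and put $E_0=E$. Call $y$ \emph{active} at step $j$ if some $G\subset E_j^y$ satisfies
\[
|E_j^y\setminus G|<\eta,\qquad\Phi(y,G)\ge\Phi(y,E_j^y)+\tfrac14 .
\]
These conditions define a Borel set of pairs $(y,\one_G)$. By the Jankov--von Neumann theorem, a Borel subset of a product of Polish spaces has a universally measurable selection over its projection \cite[Theorem~18.1]{Kechris}. We can thus choose $G$ measurably for almost every active $y$. Let $S_j$ be the set whose sections are $E_j^y\setminus G$ for these $y$ and are empty otherwise. Put
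\[
E_{j+1}=E\setminus\cl_\theta(S_0\cup\dots\cup S_j),\qquad E_\infty=\bigcap_jE_j=E\setminus\cl_\theta\Big(\bigcup_jS_j\Big).
\]
Since $\Phi\le d$, almost every $y$ is active at most $4d$ times. Hence $|\bigcup_jS_j|\le Cd\eta$. By Proposition~\ref{prop:cascade}, we can choose $\eta$ so small that the $\theta$-subset $E_\infty$ has positive measure.

Almost every $y$ is inactive for all large $j$, and $|E_j^y\setminus E_\infty^y|\to0$. For these $y$,
\begin{equation}\label{eq:KS}
G\subset E_\infty^y,\quad|E_\infty^y\setminus G|<\eta\quad\Longrightarrow\quad\Phi(y,G)<\Phi(y,E_\infty^y)+\tfrac14 .
\end{equation}

\emph{(iv) A uniform gap.}
By Lusin's theorem, there is a compact set $K\subset\pi_I(B)$, with a complement of arbitrarily small measure, on which \eqref{eq:KS} holds and the following maps are continuous: $A^y$ and $A^{y*}$ in the strong topology, $T^y$ in the Hilbert--Schmidt norm, and $\Phi(y,E_\infty^y)$. Proposition~\ref{prop:reg} gives a regular $\min(\theta,\eta/2)$-subset $E'$ of $E_\infty$, of positive measure, with $\pi_I(E')\subset K$. It is a $2\theta$-subset of $E$.

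On the compact set $\pi_I(E')$, the functions $\Phi_t(y,E'^y)-\Phi(y,E_\infty^y)$ are continuous. By \eqref{eq:KS}, they decrease to a limit that is everywhere less than $\frac14$. By compactness, for all sufficiently small $t$,
\begin{equation}\label{eq:gap}
\Phi_t(y,E'^y)<\Phi(y,E_\infty^y)+\tfrac14\le\Phi(y,E'^y)+\tfrac14\qquad\text{for all }y\in\pi_I(E').
\end{equation}
Choose such a $t$ with $Ct\le\frac12$, where $C$ is the constant in \eqref{eq:comp}.

Estimate \eqref{eq:comp} holds on almost every fiber. On such a fiber, suppose that the spectral subspace of $A^{y*}\one_{E'^y}A^y$ for $(0,t]$ contains a unit vector $v$. Then $v$ is orthogonal to the kernel, so that $\|T^yv\|^2\ge\frac12$. The inverse in the definition of $\Phi_t$ dominates $\Pi(y,E'^y)+\frac12vv^*$. Hence $\Phi_t(y,E'^y)\ge\Phi(y,E'^y)+\frac14$, which contradicts \eqref{eq:gap}. The spectrum of $A^*\one_{E'}A$ therefore misses $(0,t)$, and the claim follows.
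\end{proof}

\section{Proof of Lemma~\ref{lem:rep}}\label{app:C}

We replace $E$ by the regular set of Proposition~\ref{prop:closed}. Then $C(E)$ embeds in $L^2(E)$. We use complex scalars and take real parts at the end. Put $\omega_i=|\det d\chi_i|^{-1}$ and
\begin{equation}\label{eq:L}
L_if(x)=\va_i(x)\cdot\int(\va_i\,\omega_i\,f)\big(\gamma_i(x,s)\big)\,ds ,
\end{equation}
so that $H_if=L_i(\one_Ef)$ on $E$. Because of the indicator, $H_i$ need not preserve Lipschitz functions. We approximate it by operators that do, and show that the spectral gap survives.

\medskip\noindent\emph{(i) Lipschitz versions of $H_i$.}
Whitney's extension operator $\Ext:C(E)\to C(\R^n)$ is linear, does not increase the supremum norm, and increases Lipschitz constants by at most a factor that depends on $n$ \cite[Ch.~VI, \S2]{Stein}. Let $\rho_\nu=\max(0,1-\nu\operatorname{dist}(\cdot,E))$, with $\nu$ so large that its support lies in $U_0$. Define
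\[
H_{i,\nu}f=L_i(\rho_\nu\Ext f)\big|_E .
\]
By regularity and Dini's theorem,
\[
\varepsilon_\nu=\max_i\,\sup_{x\in E}M_i(\rho_\nu-\one_E)(x)\longrightarrow0 .
\]
Hence $H_i$ acts on $C(E)$, and $H_{i,\nu}\to H_i$ in the operator norm of $C(E)$.

For an operator $T$ between spaces of continuous functions, let $\tn T$ be the infimum of the numbers $a$ such that, for some finite $C$ and all $f$,
\[
\|Tf\|_\infty\le a\|f\|_\infty,\qquad\Lip(Tf)\le a\Lip(f)+C\|f\|_\infty .
\]
This norm is submultiplicative. The second inequality needs to be checked only for pairs of points closer than some $\delta>0$, since the other pairs are absorbed in $C$. If $T$ acts on $C(E)$ and $\tn T<1$, then $\Id-T$ is invertible both on $C(E)$ and on $\Lip(E)$. For the latter, use the norm $\Lip(f)+\Lambda\|f\|_\infty$ with $\Lambda$ large.

Let $Tf(x)=\int\kappa(x,s)f(\Gamma(x,s))\,ds$, where $\kappa$ is Lipschitz and vanishes unless $x_1,\dots,x_l$ lie in a compact subset of $U_0$. For nearby points $x,x'$,
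\begin{equation}\label{eq:two}
|Tf(x)-Tf(x')|\le C_\kappa\|f\|_\infty|x-x'|+\int|\kappa(x,s)|\,\big|f(\Gamma(x,s))-f(\Gamma(x',s))\big|\,ds .
\end{equation}
Therefore
\begin{equation}\label{eq:basic}
\tn T\le C_\Gamma\sup_x\|\kappa(x,\cdot)\|_1 ,
\end{equation}
where $x$ ranges over the set on which $Tf$ is considered, and $C_\Gamma$ depends only on the word. In particular, $\tn{H_{i,\nu}}$ is bounded in $\nu$.

For a polynomial $p$ in noncommuting variables indexed by $I$, write $p(H)$ and $p(H_\nu)$ for its values at $(H_i)$ and at $(H_{i,\nu})$, and put
\[
\|p\|_*=\limsup_{\nu\to\infty}\tn{p(H_\nu)} .
\]
Let $\mathfrak A_I$ be the unital Banach algebra obtained by completion for this seminorm. We denote its generators by $\mathsf H_i$, and put $\mathsf H_J=\sum_{i\in J}\mathsf H_i$. The map $p\mapsto p(H)$ extends to a contractive homomorphism $T\mapsto T^0$ from $\mathfrak A_I$ to the operators on $C(E)$. Let $\mathfrak J_I$ be the closed span of the monomials whose words are full for $I$. It is a two-sided ideal.

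\medskip\noindent\emph{(ii) Comparison of the norms on $\mathfrak J_I$.}
We prove that there is a constant $C_0$ such that
\begin{equation}\label{eq:equiv}
\|T\|_*\le C_0\|T^0\|_{C(E)\to C(E)}\qquad\text{for all }T\in\mathfrak J_I .
\end{equation}

We first remove the intermediate extensions. For any word, put
\[
G_\nu f=L_{i_1}\rho_\nu\cdots L_{i_l}\rho_\nu\Ext f,
\]
which is a function on $B$. By \eqref{eq:basic}, $\tn{G_\nu}$ is bounded in $\nu$. We claim that
\begin{equation}\label{eq:noext}
\tn{H_{i_1,\nu}\cdots H_{i_l,\nu}-G_\nu|_E}\longrightarrow0 .
\end{equation}
For $h\in C(B)$, we have $H_{i,\nu}(h|_E)-(L_i\rho_\nu h)|_E=(L_i\rho_\nu g)|_E$, where $g=\Ext(h|_E)-h$ vanishes on $E$. By induction on $l$, it thus suffices to show that the norm $\tn{\cdot}$ of $g\mapsto(L_i\rho_\nu g)|_E$ tends to zero on the functions that vanish on $E$.

The bound in the supremum norm is $C\varepsilon_\nu$. For $x,x'\in E$, the integrand in \eqref{eq:two} vanishes when $\gamma_i(x,s)$ and $\gamma_i(x',s)$ both lie in $E$. The parameters with $\gamma_i(x,s)\notin E$ carry a kernel mass of at most $C\varepsilon_\nu$. By regularity, the measure of those with $\gamma_i(x,s)\in E$ and $\gamma_i(x',s)\notin E$ tends to zero uniformly with $|x-x'|$. This proves \eqref{eq:noext}.

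The operator $G_\nu$ has the form $\int\kappa_\nu\,(\Ext f)(\Gamma)\,ds$, with the Lipschitz and uniformly bounded kernels
\[
\kappa_\nu(x,s)=\prod_{j=1}^l\big(\va_{i_j}(x_{j-1})\cdot\va_{i_j}(x_j)\big)\,\omega_{i_j}(x_j)\,\rho_\nu(x_j).
\]
The kernel $\kappa_\infty$ of $H_{i_1}\cdots H_{i_l}$ is the same with $\one_E$ in place of $\rho_\nu$. By considering the first point of the chain outside $E$, we find that $\|\kappa_\nu(x,\cdot)-\kappa_\infty(x,\cdot)\|_1\le C\varepsilon_\nu$ for $x\in E$.

Now let $p$ be a finite linear combination of full monomials, and let $\varepsilon>0$. Apply Proposition~\ref{prop:full} to each of them, and let $K_\nu$ and $K_\infty$ be the corresponding linear combinations of the kernels $\kappa_\nu^\sharp$ and $\kappa_\infty^\sharp$. By \eqref{eq:noext} and \eqref{eq:basic},
\[
\tn{p(H_\nu)}\le C_0\sup_{x\in E}\|K_\nu(x,\cdot)\|_1+C_p\,\varepsilon+o(1).
\]
Here $C_0$ depends only on $\gamma_I$ and on $\Ext$. Moreover, $K_\nu(x,\cdot)\to K_\infty(x,\cdot)$ in $L^1$, uniformly for $x\in E$. The kernel $K_\infty$ is bounded, is carried by the $t$ with $\gamma_I(x,t)\in E$, and satisfies
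\begin{equation}\label{eq:K}
\Big|p(H)f(x)-\int K_\infty(x,t)f\big(\gamma_I(x,t)\big)\,dt\Big|\le C_p\,\varepsilon\|f\|_\infty .
\end{equation}
Taking the supremum over the unit ball of $C(E)$ gives $\|K_\infty(x,\cdot)\|_1\le\|p(H)\|+C_p\varepsilon$. We let $\nu\to\infty$ and then $\varepsilon\to0$. This proves \eqref{eq:equiv} for $p$, and by continuity for all of $\mathfrak J_I$.

\medskip\noindent\emph{(iii) Spectral radius on $\mathfrak J_I$.}
Let $T\in\mathfrak J_I$, and suppose that $\|T^0f\|_2\le\frac12\|f\|_2$ for all $f\in C(E)$. We show that $\Id-T$ is invertible in $\mathfrak A_I$.

Let $\|f\|_y$ be the $L^2$ norm on the fiber of $E$ over $y=\pi_I(x)$, normalized so that $\|f\|_2^2=\int\|f\|_y^2\,dy$. Approximating $T$ by a combination of full monomials and using \eqref{eq:K}, we get
\[
|T^0f(x)|\le\tfrac14\|f\|_\infty+C\|f\|_{\pi_I(x)} .
\]
The operator $T^0$ commutes with multiplication by continuous functions of $\pi_I$. Hence $\|(T^0)^jf\|_y\le2^{-j}\|f\|_y\le C2^{-j}\|f\|_\infty$ for almost every $y$. Since $E$ is the support of its measure, it follows that
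\[
\|(T^0)^{j+1}\|\le\tfrac14\|(T^0)^j\|+C2^{-j}
\]
on $C(E)$. Thus $\|(T^0)^j\|=O(2^{-j})$. By \eqref{eq:equiv}, the series $\sum_jT^j$ converges in $\mathfrak A_I$.

\medskip\noindent\emph{(iv) The spectral gap in $\mathfrak A_I$.}
By Proposition~\ref{prop:closed}, there is a circle $|z|=\lambda>0$ such that no $H_J$ has nonzero $L^2$ spectrum on it or inside it. We prove by induction on the size of $I$ that $z-\mathsf H_I$ is invertible in $\mathfrak A_I$ for $|z|=\lambda$. For the empty set, we put $\mathsf H_\emptyset=0$, and the claim is clear.

For $c\in I$, let $R_c=(z-\mathsf H_{I\setminus c})^{-1}$. Then
\[
R_c\mathsf H_c=\Id-R_c(z-\mathsf H_I).
\]
Let $\mathcal N$ be the product of these elements, with $c$ running $n$ times through $I$. It belongs to $\mathfrak J_I$, and it has the form $\Id-R(z-\mathsf H_I)$, because this form is preserved by products. The operator $\mathcal N^0$ is bounded for the $L^2$ norm, since $R_c^0$ agrees with the $L^2$ resolvent on $C(E)$.

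By the spectral theorem and the Weierstrass theorem, there is a polynomial $q$ such that $\Id-q(H_I)(z-H_I)$ has arbitrarily small norm on $L^2$. We can thus apply step (iii) to
\[
T=\big(\Id-q(\mathsf H_I)(z-\mathsf H_I)\big)\,\mathcal N\in\mathfrak J_I .
\]
The invertible element $\Id-T$ is a left multiple of $z-\mathsf H_I$, so that $z-\mathsf H_I$ has a left inverse. The same argument with all products reversed gives a right inverse.

\medskip\noindent\emph{(v) Construction of the Lipschitz solution.}
Take $I=\{1,\dots,N\}$, and write $H=\sum_iH_i$ and $H_\nu=\sum_iH_{i,\nu}$. For each $z$ on the circle, step (iv) gives a polynomial $p$ such that $\Id-p\,(z-\mathsf H_I)$ and $\Id-(z-\mathsf H_I)\,p$ have $\|\cdot\|_*$-norm less than $\frac12$. The same $p$ serves for nearby $z$. By compactness and step (i), for all large $\nu$, the operator $z-H_\nu$ is invertible on $C(E)$ and on $\Lip(E)$ for every $z$ on the circle.

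Let $\Omega$ and $\Omega_\nu$ be the Riesz projections of $H$ and $H_\nu$ on $C(E)$ that are associated with this circle. Then $\Omega_\nu\to\Omega$ in norm. The identity $(z-H_\nu)^{-1}=z^{-1}+z^{-1}H_\nu(z-H_\nu)^{-1}$ gives
\begin{equation}\label{eq:Riesz}
\Omega_\nu=\Id-H_\nu F_\nu,\qquad F_\nu=-\frac1{2\pi\mathrm i}\oint_{|z|=\lambda}(z-H_\nu)^{-1}\frac{dz}z ,
\end{equation}
and $F_\nu$ preserves $\Lip(E)$.

Let $\mathcal Y$ be the space of continuous functions in the range of $A_I$. By hypothesis, $b\in\mathcal Y$. The projection $\Omega$ agrees with the orthogonal projection of $L^2(E)$ onto $\ker H=\ker A_I^*$, so that it vanishes on $\mathcal Y$.

By \eqref{eq:L}, $H_\nu$ maps $C(E)$ into $\mathcal Y$. By \eqref{eq:Riesz}, $\Omega_\nu$ therefore preserves $\mathcal Y$. Its restriction to $\mathcal Y$ is an idempotent of norm at most $\|\Omega_\nu-\Omega\|$, and is thus zero for large $\nu$. Consequently, $b=H_\nu f$ on $E$, with $f=F_\nu b\in\Lip(E)$. This is equation \eqref{eq:lin} with
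\[
\psi_i(\xi)=\operatorname{Re}\int\big(\va_i\,\omega_i\,\rho_\nu\Ext f\big)\big(\chi_i^{-1}(\xi,s)\big)\,ds .
\]
The integrand is Lipschitz and has compact support in $\chi_i(U)$. Hence $\psi_i$ is Lipschitz on $\R^{k_i}$. \qed

\end{document}
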